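# Cycle Reservoirs Can Be Much Shorter than the Memory They Reproduce

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle reservoirs with one recurrent weight and binary input weights can approximate every linear reservoir system. We determine how many units this takes when the target has scalar input and a scaled $d\times d$ unitary coupling with memory time $\tau$. The answer is governed by the arithmetic of the eigenvalues and by the number of cycles. For almost every target, the smallest reservoir with $k$ cycles and precision $\tau^{-a}$ has $\tau^{\beta+o(1)}$ units, with an explicit exponent $\beta=\beta(d,k,a)$. This exponent is less than one exactly when $k>da$. For a Haar-random target and any number of cycles, the expected optimal size at precision $e^{-L}$ has order $\min\{d\tau^{1/2}L^{3/2},\tau L\}$, uniformly in all three parameters. We also find the sharp constants on the two sides of this transition, namely $0.6116\ldots$ and $1$. The lower bounds allow arbitrary input weights and readouts, while the constructions use $\pm1$ input weights and a linear change of the readout's domain.

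## 1. Introduction

A reservoir computer passes an input stream through a fixed recurrent network and trains only a readout of the state. Linear dynamics with polynomial readouts already suffice to approximate fading memory filters (Grigoryeva and Ortega, 2018). Rodan and Tiňo (2011) found that a very plain network often performs well: a ring with one common weight, fed through input weights that differ only in sign. Rings are also natural in hardware, where they are closely related to delay loops (Appeltant et al., 2011).

Li, Fong and Tiňo (2024) proved that these restrictions preserve universality. They first dilate the target coupling to a scaled unitary matrix, and then move its eigenvalues to roots of unity. To keep the input weights in $\{-1,1\}$, they introduced reservoirs with two or more cycles. Fong, Li and Tiňo (2025a) later showed that one cycle suffices in the real domain. The role of roots of unity near the edge of stability is studied further by Fong, Li and Tiňo (2025b).

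These results leave the necessary size open. Their bounds spend on the order of $d/\delta$ units to move $d$ eigenvalues by at most $\delta$. With memory time $\tau$ and relative precision $\epsilon$, the perturbation argument calls for $\delta$ of order $\epsilon/\tau$. This gives order $d\tau/\epsilon$ units, before the input weights are made binary. Fong, Li and Tiňo (2025a) reduce the size numerically by bipartite matching, without a lower bound.

Since one cycle is universal, additional cycles might seem to be only a proof device. We ask: *how small can a cycle reservoir for a given target be, and how much does each additional cycle save?* We show that additional cycles save powers of $\tau$, and we determine these powers.

Several of our tools come from elsewhere. Blaschke products are the standard measure of approximation by filters with fixed poles (e.g. Ninness and Gustafsson, 1997). The least denominator of one rational point near a random point was studied by Chen and Haynes (2023) and Marklof (2024), and this is the arithmetic behind the case of one cycle. Lemma 8 adapts the wrap-around scheduling rule of McNaughton (1959), and Lemma 9 is a classical transference argument (see Cassels, 1957). In the present problem one cycle can serve several eigenvalues, and several cycles can cooperate on one eigenvalue. To our knowledge, the resulting size laws are new.

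## 2. The Setup

We work over $\mathbb C$, with scalar input streams $\{c_t\}_{t\le0}$ satisfying $|c_t|\le1$. The first two definitions follow Li, Fong and Tiňo (2024).

**Definition 1.** A **linear reservoir system** of size $n$ is a triplet $(W,V,h)$, where $W$ is an $n\times n$ matrix with $\|W\|<1$, $V\in\mathbb C^n$, and $h$ is a continuous readout. Its states and outputs are
$$\mathbf x_t=W\mathbf x_{t-1}+Vc_t=\sum_{l\ge0}W^lVc_{t-l},\qquad \mathbf y_t=h(\mathbf x_t).$$
Two systems are **$\epsilon$-close** if their outputs differ by less than $\epsilon$ on every input stream.

**Definition 2.** A **Multi-Cycle Reservoir of order $k$** with weight $\lambda\in(0,1)$ has
$$W=\lambda(P_{n_1}\oplus\dots\oplus P_{n_k}),\qquad V\in\{-1,1\}^{n_1+\dots+n_k},$$
where $P_q$ is the cyclic shift of $\mathbb C^q$. The readout acts on the whole state. Order one gives a **Simple Cycle Reservoir (SCR)**, and order two gives a **Twin SCR**.

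Our targets have coupling $\lambda U$, where $U$ is a $d\times d$ unitary matrix with eigenvalues $e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_d}$. We call the $\theta_j$ its **angles**. The target state has norm at most $\|V\|/(1-\lambda)$, and we measure errors on this scale.

**Definition 3.** A pair $(W',V')$ with states $\mathbf x'_t$ **simulates $\lambda U$ with precision $\epsilon$** if, for every $V\in\mathbb C^d$, there is a map $A$ such that the states $\mathbf x_t$ of $(\lambda U,V)$ satisfy
$$\|A(\mathbf x'_t)-\mathbf x_t\|\le\frac{\epsilon\|V\|}{1-\lambda}$$
on every input stream. Let $N_k$ be the least size of a Multi-Cycle Reservoir with weight $\lambda$ and order at most $k$ that does so. Put $N_\infty=\min_kN_k$.

The map $A$ is arbitrary in our lower bounds and linear in our constructions. We return to $\epsilon$-closeness in Section 7.

**Definition 4.** Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. The angles are **generic** if for every $\eta>0$ there is $c_\eta>0$ such that
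$$\prod_{j=1}^d\langle q\theta_j\rangle\ge c_\eta q^{-1-\eta}\qquad\text{for all integers }q\ge1.$$

The same inequality then holds for every subproduct. By the Borel–Cantelli lemma, almost every unitary matrix has generic angles. Real algebraic angles are generic whenever $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$ (Schmidt, 1970).

### 2.1 Summary of Essential Notations

Throughout,
$$\lambda=e^{-\kappa},\qquad \tau=1/\kappa\ge1,\qquad 0<\epsilon\le1/4,\qquad L=\log(1/\epsilon).$$
We call $\tau$ the **memory time**. Logarithms are natural, $\mathbf e(x)=e^{2\pi ix}$, and $x_+=\max\{x,0\}$. Angles are taken modulo one.

## 3. Summary of Main Results

Each root of unity in the spectrum of a reservoir creates a potential on the circle. Theorem 6 shows that simulation essentially amounts to raising the total potential to $L$ at every target angle. We then find the cheapest way to do so in two settings (Figure 1).

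```
                 simulation of λU by cycles
                            |  Thm 6
                            v
            potential about L at every target angle
               |  Thm 10                  |  Thm 16
               v                          v
     k cycles, generic target     any number of cycles, random target
        optimal exponent          optimal order and sharp constants
```
*Figure 1: Structure of the argument.*

With $k$ cycles and precision $\tau^{-a}$, Theorem 10 gives $N_k=\tau^{\beta(d,k,a)+o(1)}$ for generic angles. At fixed precision the exponent is $\ell/(\ell+1)$, where $\ell=\lceil d/k\rceil$. At higher precision it can be necessary to share an eigenvalue between cycles.

With no limit on the number of cycles, Theorem 16 locates a transition at $d\approx\sqrt{\tau/L}$. Below it, as $L\to\infty$, the optimal size is asymptotic to $C_*d\tau^{1/2}L^{3/2}$, where
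$$C_*=\frac{4\pi}{3\sqrt{3\pi^2+36\log^22}}=0.6116\ldots$$
Above it, a single cycle chosen without looking at the target is asymptotically optimal.

## 4. From Cycle Lengths to Approximation Error

We begin with an input stream that the approximating reservoir cannot see.

**Proposition 5.** *Let $W'$ be diagonalizable with $\|W'\|<1$, and let $B$ be a finite Blaschke product vanishing at its eigenvalues. If $(W',V')$ simulates $\lambda U$ with precision $\epsilon$, for any complex $V'$, then $|B(\lambda\mathbf e(\theta_j))|\le2\epsilon$ for all $j$.*

**Proof.** Put $\alpha=\lambda\mathbf e(\theta_j)$ and define an input by
$$C(z)=\sum_{t\ge0}c_{-t}z^t=\frac{(1-\lambda^2)B(z)}{(1-\bar\alpha z)^2}.$$
The mean of $|C|$ on the unit circle is one, so $|c_{-t}|\le1$. Both $c$ and $-c$ produce the state $\pm C(W')V'=0$ at time zero.

Let $V$ be a unit eigenvector of $U$ for $\theta_j$. The two target states are $\pm C(\alpha)V$, so one of them is missed by at least $|C(\alpha)|=|B(\alpha)|/(1-\lambda^2)$. Hence $|B(\alpha)|\le(1+\lambda)\epsilon$. ∎

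The logarithm of one Blaschke factor gives the function
$$G_\kappa(x)=\log\frac{|1-\lambda^2\mathbf e(x)|}{\lambda|1-\mathbf e(x)|}=\frac12\log\left(1+\frac{\sinh^2\kappa}{\sin^2\pi x}\right).$$
Jensen's formula and the factorization of $z^q-1$ give
$$\int_0^1G_\kappa=\kappa,\qquad \sum_{p=0}^{q-1}G_\kappa(x-p/q)=G_{q\kappa}(qx).\tag{4.1}$$
Since $\sinh\kappa\ge\kappa$ and $|\sin y|\le|y|$, we also have
$$G_\kappa(x/\tau)\ge g(x):=\frac12\log\left(1+\frac1{\pi^2x^2}\right)\ge\log\frac1{\pi|x|}.\tag{4.2}$$

Given cycle lengths $n_1,\dots,n_k$, let $Z\subset\mathbb R/\mathbb Z$ be the set of all fractions $p/n_i$, each point counted once. The **potential** of the reservoir is
$$\Gamma(\theta)=\sum_{\xi\in Z}G_\kappa(\theta-\xi).$$
Let $\Psi(y)=4\sqrt{1+y}\,e^{-y}$. This function decreases on $[0,\infty]$, with $\Psi(\infty)=0$.

**Theorem 6.** *Let $W'=\lambda(P_{n_1}\oplus\dots\oplus P_{n_k})$.*

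1. *If $(W',V')$ simulates $\lambda U$ with precision $\epsilon$ for some complex $V'$, then $\Gamma(\theta_j)\ge L-\log2$ for all $j$.*
2. *Suppose no $n_i$ equals $2$, and $\Psi(\Gamma(\theta_j))\le\epsilon$ for all $j$. Then the input weights $(-1,1,\dots,1)$ on each cycle give a simulation with precision $\epsilon$ and linear maps $A$.*

**Proof.** Part 1 is Proposition 5 for the Blaschke product with simple zeros $\lambda\mathbf e(\xi)$, $\xi\in Z$.

For part 2, time invariance lets us work at time zero. Put
$$z_\theta=(1-\lambda)\sum_{t\ge0}\lambda^t\mathbf e(t\theta)c_{-t}.$$
If $V=\sum_jv_j\mathbf w_j$ in an orthonormal eigenbasis of $U$, the target state is $(1-\lambda)^{-1}\sum_jv_jz_{\theta_j}\mathbf w_j$. It is therefore enough to approximate each $z_{\theta_j}$ within $\epsilon$ by a linear function of the reservoir state.

On a cycle of length $q$, take $\xi=p/q$ and the functional $\mathbf x\mapsto\sum_{l=0}^{q-1}\mathbf e(l\xi)x_l$. It is a left eigenvector of $P_q$ with eigenvalue $\mathbf e(\xi)$. Its value on $(-1,1,\dots,1)$ is $-2$ or $q-2$, and so is nonzero. Thus every $z_\xi$ with $\xi\in Z$ is a linear function of the state. For any coefficients $b_\xi$,
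$$\Big|z_\theta-\sum_{\xi\in Z}b_\xi z_\xi\Big|\le(1-\lambda)\sum_{t\ge0}\lambda^t|f(t)|,\qquad f(t)=\mathbf e(t\theta)-\sum_{\xi\in Z}b_\xi\mathbf e(t\xi).\tag{4.3}$$

We may assume $\Gamma=\Gamma(\theta)<\infty$. Set $\eta=1/(4+4\Gamma)$ and $\kappa'=(1-\eta)\kappa$, and let $\Gamma'$ be the potential at $\theta$ computed with $\kappa'$.

Recall that the $\ell^2$ distance from a geometric sequence $(\alpha^t)$ to the span of finitely many sequences $(\mu^t)$, with all ratios in the unit disc, is $|B(\alpha)|/\sqrt{1-|\alpha|^2}$. Here $B$ is the Blaschke product with simple zeros $\mu$. Indeed, by duality this distance is the norm of evaluation at $\alpha$ on $BH^2$. We can therefore choose the $b_\xi$ so that
$$\sum_{t\ge0}e^{-2\kappa't}|f(t)|^2=\frac{e^{-2\Gamma'}}{1-e^{-2\kappa'}}.$$
By Cauchy–Schwarz, the error in (4.3) is at most
$$\frac{(1-\lambda)e^{-\Gamma'}}{\sqrt{(1-e^{-2\eta\kappa})(1-e^{-2\kappa'})}}\le\frac{e^{-\Gamma'}}{\sqrt{2\eta}},$$
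where we used $1-e^{-2\eta\kappa}\ge2\eta(1-\lambda)$ and $2\kappa'\ge\kappa$.

As $\kappa\le1$, we have $\sinh\kappa'\ge\sinh\kappa-\eta\kappa\cosh\kappa\ge(1-2\eta)\sinh\kappa$. Concavity of $\log(1+y)$ then gives $\Gamma'\ge(1-2\eta)^2\Gamma\ge\Gamma-1$. The error is at most $e\sqrt{2(1+\Gamma)}\,e^{-\Gamma}\le\Psi(\Gamma)$. ∎

Repeating a cycle does not change $Z$, so any gain must come from different lengths. The baseline for comparison is an ordinary delay line.

**Corollary 7.** *For every $U$, we have $N_1\le\lceil\tau\log(2/\epsilon)\rceil$.*

**Proof.** Call this length $q$, and note that $q\ge3$. The sequences $\mathbf e(tp/q)$ span all $q$-periodic sequences. In (4.3), use the periodic sequence that agrees with $\mathbf e(t\theta)$ for $0\le t<q$. The error is at most $2\lambda^q\le\epsilon$. ∎

## 5. Optimal Size of SCR, Twin SCR, and Reservoirs of Fixed Order

For $a\ge0$ define
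$$\beta_0(d,k,a)=\frac{da+d+k-1}{d+2k-1}=1-\frac{k-da}{d+2k-1}.$$
This will be the exponent when $k$ cycles work on $d$ angles as one connected group. Allowing separate groups leads to
$$\beta(d,k,a)=\min\Big\{1,\ \min\ \max_{1\le l\le r}\beta_0(d_l,k_l,a)\Big\}.\tag{5.1}$$
The inner minimum runs over all $r\ge1$ and positive integers with $d_1+\dots+d_r=d$ and $k_1+\dots+k_r\le k$.

The construction treats a cycle of length about $\tau^b$ as having a budget $b$. Placing one of its fractions within $\tau^{-1-x}$ of an angle costs $1-b+x$ and contributes about $x\log\tau$ to the potential. The first lemma distributes the budgets, and the second finds the cycles.

**Lemma 8.** *Let $a>0$ and $\beta_0(d,k,a)\le b<1$. There are sets $S_1,\dots,S_k\subset\{1,\dots,d\}$ and numbers $x_{ij}>0$ for $j\in S_i$ such that*
$$\sum_{j\in S_i}(1-b+x_{ij})\le b\quad\text{for all }i,\qquad \sum_{i:\,j\in S_i}x_{ij}=a\quad\text{for all }j.$$

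**Proof.** The hypothesis says that $da+(d-1)(1-b)\le k(2b-1)$. Inside a segment of length $k(2b-1)$, place $d$ open intervals of length $a$, separated by gaps of length $1-b$. Cut the segment into $k$ equal pieces.

Let $S_i$ index the intervals meeting piece $i$, and let $x_{ij}$ be the lengths of the intersections. If $S_i$ is nonempty, piece $i$ contains $|S_i|-1$ whole gaps between these intervals. Hence $\sum_jx_{ij}+(|S_i|-1)(1-b)\le2b-1$, as required. ∎

**Lemma 9.** *Let the angles be generic and let $\eta>0$. For all sufficiently large $Q$ the following holds. Suppose $S\subset\{1,\dots,d\}$ is nonempty and $\delta_j\in(0,1]$ satisfy $Q\prod_{j\in S}\delta_j\ge Q^\eta$. Then, for any real $\gamma_j$, some integer $q\in[Q,2Q]$ satisfies $\langle q\theta_j-\gamma_j\rangle\le\delta_j$ for all $j\in S$.*

**Proof.** Put $s=|S|$ and consider the lattice of vectors
$$\big(q/Q,\ ((q\theta_j-p_j)/\delta_j)_{j\in S}\big),\qquad q,p_j\in\mathbb Z.$$
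Its covolume is $D=(Q\prod\delta_j)^{-1}\le Q^{-\eta}$. By Minkowski's first theorem, its first minimum $\mu$ in the maximum norm is less than one. A shortest vector therefore has $1\le|q|\le Q$.

Multiplying its coordinates and using genericity gives $\mu^{s+1}\ge cDQ^{-\eta/(2d)}$, where $c>0$ depends only on $\eta$ and the angles. By Minkowski's second theorem, the last minimum is at most
$$D\mu^{-s}\le\big(c^{-s}DQ^{s\eta/(2d)}\big)^{1/(s+1)}\le\big(c^{-s}Q^{-\eta/2}\big)^{1/(s+1)}.$$
This tends to zero. For large $Q$ the lattice thus meets every cube of side one, and in particular it meets $[1,2]\times\prod_j[\gamma_j/\delta_j-1,\gamma_j/\delta_j+1]$. ∎

**Theorem 10.** *Fix $k$ and a unitary $U$ with generic angles. If $\tau\to\infty$ and $L/\log\tau\to a\in[0,\infty)$, then*
$$N_k=\tau^{\beta(d,k,a)+o(1)}.$$
*The lower bound holds even if the input weights are arbitrary complex numbers and each cycle has its own weight in $(0,1)$.*

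**Proof.** *Upper bound.* If $\beta(d,k,a)=1$, use Corollary 7. Otherwise choose $\beta(d,k,a)<b<b'<1$ and an optimal splitting in (5.1). Adding cycles only increases the potential, so we may treat each group separately. We therefore assume $\beta_0(d,k,a)<b$.

Choose $a'>a$ with $\beta_0(d,k,a')\le b$, and apply Lemma 8 with $a'$. For each nonempty $S_i$, put
$$Q=\tau^{b'},\qquad \delta_j=Q\tau^{-1-x_{ij}},\qquad \gamma_j=4^i\delta_j.$$
Then $\delta_j\le1$ and $Q\prod_{j\in S_i}\delta_j\ge\tau^{b'-b}\ge Q^{b'-b}$. Lemma 9 provides $n_i\in[Q,2Q]$ and integers $p_{ij}$ with
$$\tau^{1+x_{ij}}\Big(\theta_j-\frac{p_{ij}}{n_i}\Big)\in\Big[\frac{4^i-1}2,\ 4^i+1\Big].$$
These intervals are positive and pairwise disjoint. For fixed $j$ and large $\tau$, the fractions $p_{ij}/n_i$ are therefore distinct modulo one, whether or not some of the exponents $x_{ij}$ coincide. By (4.2),
$$\Gamma(\theta_j)\ge a'\log\tau-O(1).$$
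Theorem 6 gives precision $\tau^{-a'+o(1)}\le\epsilon$ with at most $2k\tau^{b'}$ units. Now let $b'$ decrease to $\beta(d,k,a)$.

*Lower bound.* Suppose that $0<b<1$ and that simulations of size at most $\tau^b$ exist along a sequence $\tau\to\infty$. We show that $\beta(d,k,a)\le b$. Let the cycles have lengths $n_i$ and weights $\lambda_i$. Put $\mu_i=\lambda_i^{n_i}$, and apply Proposition 5 with
$$B(z)=\prod_i\frac{z^{n_i}-\mu_i}{1-\mu_iz^{n_i}}.$$

To estimate one factor, set $w=(\lambda\mathbf e(\theta_j))^{n_i}$, $y=1-|w|$ and $D=|w-\mu_i|$. We have $y\le n_i/\tau\le1$ and $|w|\ge1/3$. Since $\mu_i$ is positive, $D\ge2|w|\langle n_i\theta_j\rangle$. Also $1-\mu_i\le y+D$, so
$$|1-\mu_iw|^2=D^2+(1-|w|^2)(1-\mu_i^2)\le(D+2y)^2.$$
Writing $u_{ij}=\tau\langle n_i\theta_j\rangle/n_i$, we conclude that
$$\prod_i\Big(1+\frac3{u_{ij}}\Big)\ge\frac1{2\epsilon}\ge2\qquad\text{for every }j.\tag{5.2}$$

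Join cycle $i$ to angle $j$ when $u_{ij}\le6k$, and pass to a subsequence on which this bipartite graph is fixed. Every angle has a neighbour, because $(1+1/(2k))^k<2$. On each edge write $u_{ij}=6k\tau^{-x_{ij}}$ with $x_{ij}\ge0$. Then (5.2) gives
$$\sum_{i\sim j}x_{ij}\ge a-o(1).\tag{5.3}$$

If cycle $i$ has $s$ neighbours, genericity and $n_i\le\tau^b$ give
$$\prod_{j\sim i}u_{ij}\ge c_\eta(\tau/n_i)^sn_i^{-1-\eta}\ge c_\eta\tau^{s(1-b)-b-\eta}$$
for every $\eta>0$. Hence
$$\sum_{j\sim i}(1-b+x_{ij})\le b+o(1).\tag{5.4}$$

Discard the isolated cycles. A connected component with $d_l$ angles and $k_l$ cycles has at least $d_l+k_l-1$ edges. Summing (5.3) and (5.4) over it yields
$$d_la+(d_l+k_l-1)(1-b)\le k_lb,$$
which is $\beta_0(d_l,k_l,a)\le b$. The components form a splitting allowed in (5.1), so $\beta(d,k,a)\le b$. ∎

**Corollary 11.** *The optimal exponent has the following properties.*

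1. *It is less than one if and only if $k>da$.*
2. *At fixed precision it equals $\ell/(\ell+1)$, where $\ell=\lceil d/k\rceil$.*
3. *For an SCR and a Twin SCR it equals, respectively,*
$$1-\frac{(1-da)_+}{d+1}\qquad\text{and}\qquad 1-\frac{(2-da)_+}{2\lceil d/2\rceil+2}.$$

**Proof.** If $k>da$, use one group. Otherwise every splitting has a group with $k_l\le d_la$. This proves part 1.

For part 2, give each cycle at most $\ell$ angles. Conversely, some group has $d_l-1\ge(\ell-1)k_l$, and for this group $1-\beta_0(d_l,k_l,0)\le1/(\ell+1)$.

In part 3 the first formula is immediate. For the second, compare $\beta_0(d,2,a)$ with $\beta_0(\lceil d/2\rceil,1,a)$. When $da<2$, the former is optimal for odd $d$ and the latter for even $d$. ∎

**Example.** Take the angles $\sqrt2,\sqrt3,\sqrt5$ and precision $\tau^{-1/3}$. A single cycle needs $\tau^{1+o(1)}$ units. Dividing the angles between two cycles gives exponent $8/9$. The optimal Twin SCR has exponent $5/6$: each cycle handles one angle alone, and the two share the third.

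**Remark 12.** Theorem 10 also holds in the real domain, for $\epsilon\le1/12$ and an orthogonal matrix with angles $\pm\theta_1,\dots,\pm\theta_d$, where $\theta_1,\dots,\theta_d$ are generic. For the upper bound, $\Gamma$ is even and we may take the real part of $A$. For the lower bound, use the real or imaginary part of the input in Proposition 5, with $V=\sqrt2\operatorname{Re}\mathbf w_j$. This replaces $2\epsilon$ there by $4\sqrt2\,\epsilon$.

## 6. From Fixed to Unrestricted Order

We now let $U$ be Haar-distributed, with $d$ free to vary along with $\tau$ and $\epsilon$. We need two facts about its angles. For every integrable $f\ge0$,
$$\mathbb E\sum_jf(\theta_j)=d\int_0^1f,\qquad \mathbb E\prod_jf(\theta_j)\le\Big(\int_0^1f\Big)^d.\tag{6.1}$$
The first follows from rotation invariance. For the second, the Heine–Szegő identity (see Bump and Diaconis, 2002) says that the expectation equals $\det(\hat f(i-j))_{i,j=1}^d$. This matrix is positive semidefinite, so Hadamard's inequality applies.

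By (4.1), the total potential that a cycle of length $q$ places on the target angles is
$$X_q=\sum_{j=1}^d\sum_{p=0}^{q-1}G_\kappa(\theta_j-p/q)=\sum_{j=1}^dG_{q\kappa}(q\theta_j),\qquad \mathbb EX_q=d\kappa q.$$
The next two lemmas limit what can be gained by choosing lengths for which $X_q$ is unusually large.

**Lemma 13.** *For $y>0$ and $0<s<1$, we have $\int_0^1e^{sG_y}\le e^{sy/(1-s)}$.*

**Proof.** On $[0,\pi/2)$, the function $\cos s\alpha-s\cos^s\alpha$ has derivative
$$s\cos^s\alpha\,\big(s\tan\alpha-\operatorname{Im}(1+i\tan\alpha)^s\big).$$
This is nonnegative, because $t\mapsto(1+it)^s$ has derivative of modulus at most $s$. Thus $\cos s\alpha-(1-s)\ge s\cos^s\alpha$. In polar coordinates this gives
$$(1-s)|w|^s+s\le\operatorname{Re}w^s\qquad\text{whenever }\operatorname{Re}w\ge1.$$

Apply this to $F(z)=\cosh y+\frac{1+z}{1-z}\sinh y$. On the circle, $|F(\mathbf e(x))|=e^{G_y(x)}$. Moreover $F^s\in H^1$, so its mean is $F(0)^s=e^{sy}$. Using Bernoulli's inequality, we obtain
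$$\int_0^1e^{sG_y}\le1+\frac{e^{sy}-1}{1-s}\le e^{sy/(1-s)}.\qquad∎$$

**Lemma 14.** *Let $0<s<1$, $Q>0$ and $\rho=\frac{d\kappa}{1-s}+\frac1{sQ}$. Then*
$$\mathbb E(X_q-\rho q)_+\le\frac{d\kappa q}{1-s}e^{-q/Q}\qquad\text{for all }q\ge1.$$

**Proof.** Put $b=sd\kappa q/(1-s)$. By (6.1) and Lemma 13, $\mathbb Ee^{sX_q}\le e^b$. For $x,y\ge0$ we have $(x-y)_+\le s^{-1}e^{-sy}(e^{sx}-1)$. Since $s\rho q=b+q/Q$, the expectation is at most $s^{-1}e^{-q/Q}(1-e^{-b})\le s^{-1}be^{-q/Q}$. ∎

The sharp constant comes from the function $g$ in (4.2). The set $\{g>t\}$ has length $m(t)=\frac2\pi(e^{2t}-1)^{-1/2}$. The substitution $e^{-t}=\sin\alpha$ gives
$$J:=\int_{\mathbb R}g^3=3\int_0^\infty t^2m(t)\,dt=\frac6\pi\int_0^{\pi/2}\log^2(\sin\alpha)\,d\alpha=3\log^22+\frac{\pi^2}4.$$
Put
$$Q_*=\pi\sqrt{\frac{\tau L}{3J}},\qquad\text{so that}\qquad \frac23LQ_*=C_*\tau^{1/2}L^{3/2}.\tag{6.2}$$

For the upper bound we treat each angle separately. Let $n(\theta)$ be the least total length of a family of cycles, none of length two, with $\Psi(\Gamma(\theta))\le\epsilon$.

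**Lemma 15.** *Let $\theta$ be uniform and put $\nu=n(\theta)/(\tau^{1/2}L^{3/2})$. Then $\mathbb E\nu^{3/2}$ is bounded by an absolute constant. If $\tau,L\to\infty$, then $\mathbb E(\nu-C_*)_+\to0$.*

**Proof.** Let $q_\delta(\theta)$ be the least denominator of a fraction within $\delta$ of $\theta$. For $y\ge1$, Dirichlet's theorem gives $q\le y$ with $\langle q\theta\rangle<1/y$. If $q_\delta(\theta)>y$, this $q$ must be less than $1/(\delta y)$. A union bound gives
$$\mathbb P(q_\delta(\theta)>y)\le\frac2{\delta y^2}.$$
Hence $\sqrt\delta\,q_\delta(\theta)$ has a bounded moment of order $3/2$, uniformly for $\delta\le1$.

Take $K=\lceil4L\rceil$ and $\delta=1/(30K\tau)$. Use cycles of lengths $3q_\delta(\theta+3l\delta)$ for $0\le l<K$. They supply $K$ distinct fractions within $1/(10\tau)$ of $\theta$. By (4.2), $\Gamma(\theta)\ge K\ge4L$, so $\Psi(\Gamma(\theta))\le4e^{-2L}\le\epsilon$. The moment bound follows from Minkowski's inequality.

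This bound makes $\nu$ uniformly integrable. It remains to show that $\nu\le C_*+o(1)$ in probability. Consider the unimodular lattice
$$\Lambda_\theta=\{(q/\sqrt\tau,\ \sqrt\tau(p-q\theta)):p,q\in\mathbb Z\}.$$
For $0<b<1$, a nonzero vector of maximum norm less than $b$ requires $1\le|q|<b\sqrt\tau$ and $\langle q\theta\rangle<b/\sqrt\tau$. This event has probability at most $2b^2$.

Outside this event, Möbius inversion shows that the dilate $R\Omega$ of a fixed rectangle contains $\frac6{\pi^2}R^2|\Omega|+O_{b,\Omega}(R\log R)$ primitive lattice vectors. As $b$ is arbitrary, it follows that for every bounded, compactly supported, Riemann integrable $f$,
$$R^{-2}\sum_{\mathbf v\in\Lambda_\theta\text{ primitive}}f(\mathbf v/R)\longrightarrow\frac6{\pi^2}\int f\tag{6.3}$$
in probability as $R\to\infty$, uniformly in $\tau$.

Take $R=Q_*/\sqrt\tau$. Primitive vectors with $q>0$ correspond to reduced fractions $p/q$. In the coordinates
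$$u=q/Q_*,\qquad x=\tau(p/q-\theta),$$
we have $\mathbf v/R=(u,ux)$, with area element $u\,du\,dx$. Fix $\omega>0$. Over the region $0<u\le(1+\omega)g(x)$,
$$\frac{6R^2}{\pi^2}\iint g(x)\,u\,du\,dx=(1+\omega)^2L,\qquad \frac{6R^2}{\pi^2}\iint Q_*u^2\,du\,dx=\frac23(1+\omega)^3LQ_*.$$

Restrict the region to $u\ge t_0$ and $|x|\ge t_0$. Choose the fixed number $t_0>0$ small enough that the first quantity still exceeds $(1+\omega)L$. The restricted region is compact. For each reduced fraction $p/q$ in it, use a cycle of length $q$. For large $\tau$ and $L$, these fractions are distinct modulo one and all lengths exceed two.

By (4.2) and (6.3), with probability tending to one we have $\Gamma(\theta)\ge(1+\omega)L$, and the total length is at most $\frac23(1+\omega)^4LQ_*$. Since $\Psi((1+\omega)L)\le\epsilon$ for large $L$, (6.2) completes the proof. ∎

We can now prove the second main result.

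**Theorem 16.** *Let $U$ be a Haar-random $d\times d$ unitary matrix. There are absolute constants $c,C>0$ such that, for all $d\ge1$, $\tau\ge1$ and $\epsilon\le1/4$,*
$$c\min\{d\tau^{1/2}L^{3/2},\tau L\}\le\mathbb EN_\infty\le C\min\{d\tau^{1/2}L^{3/2},\tau L\}.$$
*Along any sequence of parameters with $L\to\infty$, the following limits hold in mean, and hence in probability.*

1. *If $d^2L/\tau\to\infty$, then $N_\infty/(\tau L)\to1$.*
2. *If $d^2L/\tau\to0$, then $N_\infty/(d\tau^{1/2}L^{3/2})\to C_*$.*

**Proof.** Theorem 6 gives $N_\infty\le\sum_jn(\theta_j)$. Together with Lemma 15, (6.1) and Corollary 7, this proves the uniform upper bound. It also shows that, in both limits, the positive part of the ratio minus its claimed limit tends to zero in mean. It therefore suffices to prove matching lower bounds on $\mathbb EN_\infty$.

Let $\mathcal Q$ be the set of lengths in an optimal reservoir. For every $\rho\ge0$, Theorem 6 gives
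$$d(L-\log2)\le\sum_j\Gamma(\theta_j)\le\sum_{q\in\mathcal Q}X_q\le\rho N_\infty+\sum_{q\ge1}(X_q-\rho q)_+.$$
Take expectations, and use Lemma 14 and $\sum_qqe^{-q/Q}\le Q^2$. This yields
$$L-\log2\le\Big(\frac\kappa{1-s}+\frac1{sdQ}\Big)\mathbb EN_\infty+\frac{\kappa Q^2}{1-s}.\tag{6.4}$$
Since $L-\log2\ge L/2$, the choice $s=1/2$, $Q^2=\tau L/8$ proves the uniform lower bound.

For part 1, fix $s$ and take $Q=s\sqrt{\tau L}$. Then $1/(sdQ)=o(\kappa)$, and (6.4) gives $\liminf\mathbb EN_\infty/(\tau L)\ge1-s-s^2$. Let $s\to0$.

For part 2, note that $\tau\to\infty$ and $d\kappa Q_*\to0$. We show that almost all of a cycle's contribution comes from a single fraction acting on a single angle.

Let $M_q$ be the largest of the $dq$ terms $G_\kappa(\theta_j-p/q)$ in $X_q$. For each $q\in\mathcal Q$, mark one pair $(j,p/q)$ attaining $M_q$. The reduced denominators of the distinct marked pairs sum to at most $N_\infty$. These pairs therefore contribute at most $N_\infty/Q_*+Y$ to $\sum_j\Gamma(\theta_j)$, where
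$$Y=\sum_j\ \sum_{p/q\in[0,1)\text{ reduced}}\big(G_\kappa(\theta_j-p/q)-q/Q_*\big)_+.$$
The unmarked pairs contribute at most $\sum_{q\in\mathcal Q}(X_q-M_q)$. For fixed $\omega>0$ we obtain
$$d(L-\log2)\le\frac{(1+\omega)N_\infty}{Q_*}+Y+Y',\qquad Y'=\sum_{q\ge1}\Big(X_q-M_q-\frac{\omega q}{Q_*}\Big)_+.\tag{6.5}$$

We first evaluate $\mathbb EY$. The set $\{G_\kappa>t\}$ is an arc centred at zero, of length
$$m_\kappa(t)=\frac2\pi\arcsin\min\Big\{1,\frac{\sinh\kappa}{\sqrt{e^{2t}-1}}\Big\}.$$
Thus $m_\kappa(t)\le2\kappa m(t)$, and $m_\kappa(t)/\kappa\to m(t)$ as $\kappa\to0$. Let $\Phi(y)$ count the reduced fractions in $[0,1)$ with denominator at most $y$. Then $\Phi(y)\le y^2$ and $\Phi(y)\sim3y^2/\pi^2$. By dominated convergence,
$$\mathbb EY=d\int_0^\infty\Phi(Q_*t)m_\kappa(t)\,dt\sim\frac{d\kappa Q_*^2J}{\pi^2}=\frac{dL}3.$$

Next we show that $\mathbb EY'=o(dL)$. Fix $H>1$. Apply Lemma 14 with $s=1/2$ and $Q=4Q_*/\omega$. Eventually $\rho\le\omega/Q_*$, so the terms with $q>HQ_*$ have total expectation at most
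$$2d\kappa\sum_{q>HQ_*}qe^{-\omega q/(4Q_*)}.$$
Since $\kappa Q_*^2$ is a constant multiple of $L$, this is an arbitrarily small multiple of $dL$ when $H$ is large.

Now let $q\le HQ_*$. The set of $\theta$ with $\max_pG_\kappa(\theta-p/q)>t$ has measure $\min\{1,qm_\kappa(t)\}$. Applying (6.1) to the indicator of its complement gives
$$\mathbb P(M_q>t)\ge1-e^{-dqm_\kappa(t)}.$$
We also have $\mathbb EX_q=\int_0^\infty dq\,m_\kappa(t)\,dt$. The inequality $y-1+e^{-y}\le y\min\{1,y\}$ then gives
$$\mathbb E(X_q-M_q)\le2d\kappa q\int_0^\infty m(t)\min\{1,\,2Hd\kappa Q_*m(t)\}\,dt.$$
The integral does not depend on $q$. It tends to zero, because $m$ is integrable and $d\kappa Q_*\to0$. Summing over $q\le HQ_*$ gives $o(dL)$, and so $\mathbb EY'=o(dL)$.

Taking expectations in (6.5), we find
$$\mathbb EN_\infty\ge\frac{2/3-o(1)}{1+\omega}\,dLQ_*.$$
Let $\omega\to0$ and use (6.2). ∎

## 7. Summary and Optimal Size of $\epsilon$-Close Systems

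The table collects the size laws. Rows two to four concern generic angles and omit factors $\tau^{o(1)}$. The last two rows concern Haar-random targets with $L\to\infty$.

| Reservoir | Regime | Size |
|---|---|---|
| SCR | every target | at most $\lceil\tau\log(2/\epsilon)\rceil$ |
| SCR | $\epsilon=\tau^{-a}$ | $\tau^{1-(1-da)_+/(d+1)}$ |
| Twin SCR | $\epsilon=\tau^{-a}$ | $\tau^{1-(2-da)_+/(2\lceil d/2\rceil+2)}$ |
| Order $k$ | $\epsilon=\tau^{-a}$ | $\tau^{\beta(d,k,a)}$ |
| Any order | $d^2L/\tau\to0$ | $\sim C_*d\tau^{1/2}L^{3/2}$ |
| Any order | $d^2L/\tau\to\infty$ | $\sim\tau L$ |

Definition 3 asks one reservoir to serve every input coupling $V$. The exponent is the same for the original problem of approximating a single system.

**Theorem 17.** *Fix $k$, a unitary $U$ with generic angles, a vector $V$ with nonzero component along each eigenvector of $U$, and a bi-Lipschitz readout $h$. Let $\tau\to\infty$, $\epsilon\to0$ and $L/\log\tau\to a\in[0,\infty)$. The smallest Multi-Cycle Reservoir of order at most $k$ that is $\epsilon$-close to $(\lambda U,(1-\lambda)V,h)$ has size $\tau^{\beta(d,k,a)+o(1)}$.*

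*This exponent is attained with weight $\lambda$ and readout $h\circ A$ for a linear map $A$. The upper bound holds for every $V$ and every Lipschitz $h$.*

**Proof.** For the upper bound, apply the construction of Theorem 10 with precision a sufficiently small constant multiple of $\epsilon$.

For the lower bound, the inputs $\pm c$ of Proposition 5 give the same reservoir state. They give target states at distance at least $|v_j||B(\lambda\mathbf e(\theta_j))|$, where $v_j\ne0$ is the corresponding component of $V$. Since $h$ is bi-Lipschitz, $\epsilon$-closeness forces $|B(\lambda\mathbf e(\theta_j))|=O(\epsilon)$ for every $j$. This is the only consequence of simulation used in the lower bound of Theorem 10. ∎

## 8. Conclusion

Additional cycles are not needed for universality, but they change the cost of approximation by powers of the memory time. For unitary targets we found the optimal exponent for every fixed number of cycles and every polynomial precision, assuming generic angles. For random targets and unrestricted order we found the optimal size, including its leading constant on both sides of the transition. Well below the transition, many short cycles are much smaller in total than a delay line. Well above it, no choice of cycles improves on one ring asymptotically.

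The results concern scalar inputs and noise-free states, and they place no bound on the norm of the linear map $A$. Vector inputs, the effect of such a bound, and the leading constant when $d^2L/\tau$ tends to a positive finite limit remain open.
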